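\documentclass[twocolumn]{autart}

\usepackage{mathtools}
\usepackage{amssymb}

\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\iu}{\mathcal{I}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Gramian Formula for Lattice Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Networks; Controllability Gramian; Lattices; Fourier series; Control energy.
\end{keyword}

\begin{abstract}
The energy needed to steer a linear network is governed by its controllability Gramian.
For infinite lattices with finitely many driver nodes, Klickstein and Sorrentino expressed every entry of this matrix as a Fourier integral.
First we give a short proof of their formula, valid in any dimension, at any finite time, and for any absolutely summable edge weights, directed or not.
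The proof multiplies the Gramian on each side by a plane wave, and no differential equation has to be solved or verified.
Second, we turn to the stable one-dimensional nearest neighbor lattice with one driver node.
There the same identity and the binomial theorem give the exponential decay rate of the steady state diagonal entries, with an explicit error.
Lower bounds on two control metrics follow whenever the output Gramian is invertible.
\end{abstract}

\end{frontmatter}

\section{Introduction}

How much effort it takes to control a network depends strongly on where the inputs are attached \cite{liu2016,yan2012,klickstein2017}.
This effort is measured through the controllability Gramian, and placement algorithms compare candidate driver nodes by evaluating functions of that matrix \cite{summers2016,tzoumas2016}.
Numerical studies indicate that the cost grows exponentially with the distance a control signal must travel \cite{chen2016,wang2017}.
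Lattices are a setting in which this dependence can be computed.

The main theorem of Klickstein and Sorrentino \cite[Theorem 6]{ks-placement} is a Fourier integral for the Gramian of an arbitrary lattice.
It is proved there by substituting the integral into the differential Lyapunov equation.
Two companion papers treat undirected nearest neighbor lattices \cite{ks-energy,ks-distance}.
They transform the homogeneous Lyapunov equation, solve it, transform back, and restore the inputs by a convolution.
Our comparisons are with these three preprints; we have not consulted the later journal article \cite{ks-journal}.

Our first contribution is a proof of that theorem, in its full generality, by one computation.
Plane waves are left eigenvectors of the adjacency matrix, so the product of the Gramian with two of them is the time integral of a scalar exponential.
That product is also the Fourier series whose coefficients are the Gramian entries.
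The ingredients are classical.
Writing the Gramian of a finite network in an eigenbasis is a familiar device \cite{yan2012}, as is the use of Fourier modes for spatially invariant systems \cite{bamieh2002,feintuch2011}, and the same Fourier series appears in \cite{ks-energy,ks-distance}.
The saving comes from evaluating the series directly, which removes the Lyapunov equation from the argument.

Our second contribution is an elementary proof of the exponential scaling in \cite{ks-placement}, which concerns the stable one-dimensional nearest neighbor lattice with one driver.
The argument there quotes a recursion of Morita \cite{morita1971} and passes formally to the limit in it.
The steady state Gramian of this lattice is a square lattice Green function, and its rigorous asymptotics are known, for example through Bessel functions and Laplace's method \cite[Theorem 1.3]{michta2021}.
We obtain the decay rate by comparing two positive series term by term.

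Section 2 fixes the notation and proves the Gramian formula.
Section 3 derives the decay rate and the bounds on the control metrics.
Section 4 summarizes what has been simplified.

\section{Preliminaries}

We describe the lattice and its dynamics, and then prove the main theorem.
Throughout, $\iu=\sqrt{-1}$, a dot is the Euclidean inner product, and $T$ denotes the transpose without conjugation.

\subsection{Lattice Graphs}

\begin{defn}[Lattice Graph]
A lattice graph has a node $v_{\bi}$ for each $\bi\in\mathbb{Z}^d$.
Its edges are specified by a set $\mathcal{N}\subset\mathbb{Z}^d$ and weights $\psi:\mathcal{N}\to\mathbb{R}$ with
\begin{equation}
  \rho=\sum_{\bn\in\mathcal{N}}|\psi(\bn)|<\infty .
\end{equation}
The adjacency matrix $A$ has entries $A_{\bi,\bi+\bn}=\psi(\bn)$ for $\bn\in\mathcal{N}$, and zeros elsewhere.
The lattice function is
\begin{equation}
  \phi(\bk)=\sum_{\bn\in\mathcal{N}}\psi(\bn)e^{-\iu\bn\cdot\bk},
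  \qquad \bk\in\mathbb{R}^d .
\end{equation}
\end{defn}

The condition $\rho<\infty$ says that the sum defining $\phi$ converges absolutely, and it is automatic when $\mathcal{N}$ is finite.
We make no assumption of symmetry, sign or stability.
Each column of $A$ has absolute sum $\rho$, so $A$ is an operator of norm $\rho$ on the space $\ell^1$ of absolutely summable vectors.
The power series for $e^{\tau A}$ therefore converges in the operator norm.

\subsection{Linear Dynamics}

\begin{defn}[Driver and Target Nodes]
The driver nodes and the target nodes are indexed by finite sets $\mathcal{D},\mathcal{T}\subset\mathbb{Z}^d$.
Each driver has its own input, and each target has a prescribed final state.
\end{defn}

With $\delta_{\ba}$ the unit vector at site $\ba$, the state obeys
\begin{equation}
  \dot{x}(t)=Ax(t)+\sum_{\ba\in\mathcal{D}}\delta_{\ba}u_{\ba}(t).
\end{equation}
The impulse response of driver $\ba$ is $h_{\ba}(\tau)=e^{\tau A}\delta_{\ba}$, and $\|h_{\ba}(\tau)\|_1\le e^{\rho\tau}$.
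The controllability Gramian is
\begin{equation}\label{eq:gram}
  W(t)=\sum_{\ba\in\mathcal{D}}\int_0^t h_{\ba}(\tau)h_{\ba}(\tau)^T d\tau .
\end{equation}
Its principal submatrix on $\mathcal{T}$ is the output Gramian $\bar{W}$.
When $\bar{W}$ is invertible, displacing the targets by $\mathbf{b}$ from their free motion costs at best $\frac12\mathbf{b}^T\bar{W}^{-1}\mathbf{b}$ \cite{klickstein2017}.

\begin{thm}[Gramian Formula \cite{ks-placement}]\label{thm:main}
For every lattice graph, every finite $\mathcal{D}$ and every $0\le t<\infty$,
\begin{multline}\label{eq:main}
  W_{\bi,\bj}(t)=\frac{1}{(2\pi)^{2d}}\sum_{\ba\in\mathcal{D}}
  \int_{[-\pi,\pi]^{2d}} e^{-\iu(\bi-\ba)\cdot\bk}\\
  \times e^{-\iu(\bj-\ba)\cdot\bq}\,\theta(t,\bk,\bq)\,d\bk\,d\bq ,
\end{multline}
where
\begin{equation}
  \theta(t,\bk,\bq)=\frac{e^{(\phi(\bk)+\phi(\bq))t}-1}{\phi(\bk)+\phi(\bq)},
\end{equation}
with the value $t$ where the denominator vanishes.
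\end{thm}

\begin{pf*}{Proof.}
Let $w_{\bk}$ be the bounded row vector with entries $e^{\iu\bi\cdot\bk}$.
Then $w_{\bk}A=\phi(\bk)w_{\bk}$, because
\[
  (w_{\bk}A)_{\bj}=\sum_{\bn\in\mathcal{N}}e^{\iu(\bj-\bn)\cdot\bk}\psi(\bn)
  =\phi(\bk)e^{\iu\bj\cdot\bk}.
\]
Hence $w_{\bk}h_{\ba}(\tau)=e^{\phi(\bk)\tau}e^{\iu\ba\cdot\bk}$, and Eq.~\eqref{eq:gram} gives
\begin{equation}\label{eq:key}
  \begin{aligned}
    w_{\bk}W(t)w_{\bq}^T
    &=\sum_{\ba\in\mathcal{D}}\int_0^t (w_{\bk}h_{\ba})(w_{\bq}h_{\ba})\,d\tau\\
    &=\theta(t,\bk,\bq)\sum_{\ba\in\mathcal{D}}e^{\iu\ba\cdot(\bk+\bq)},
  \end{aligned}
\end{equation}
with all sums and integrals absolutely convergent since $\|h_{\ba}(\tau)\|_1\le e^{\rho\tau}$.
The left side is the Fourier series $\sum_{\bi,\bj}W_{\bi,\bj}(t)e^{\iu(\bi\cdot\bk+\bj\cdot\bq)}$, and Eq.~\eqref{eq:main} is the formula for its coefficients. \qed
\end{pf*}

\begin{rem}
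The proof uses only the usual definition \eqref{eq:gram}, whereas \cite{ks-placement} describes $W$ by the Lyapunov equation
\begin{equation}\label{eq:lyap}
  \dot{W}=AW+WA^T+\sum_{\ba\in\mathcal{D}}\delta_{\ba}\delta_{\ba}^T
\end{equation}
with $W(0)=0$.
The two descriptions agree for the same reason as in finite dimensions.
Integrating the derivative of $h_{\ba}h_{\ba}^T$ over $[0,t]$ and summing over $\ba$ gives Eq.~\eqref{eq:lyap}.
If two solutions differ entrywise by at most $M$ on $[0,t]$, then $m$ integrations of the equation improve this bound to $M(2\rho t)^m/m!$, which tends to zero.
\end{rem}

\begin{rem}
If $\operatorname{Re}\phi(\bk)<0$ for all $\bk$, then $\operatorname{Re}\phi$ has a negative maximum, being continuous and periodic.
Thus $\theta\to-1/(\phi(\bk)+\phi(\bq))$ uniformly as $t\to\infty$, and Eq.~\eqref{eq:main} yields the steady state formula of \cite{ks-placement}.
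\end{rem}

\section{Nearest Neighbor Lattice}

In this section $d=1$, $\mathcal{N}=\{-1,0,1\}$, $\psi(\pm1)=s>0$ and $\psi(0)=p<-2s$.
There is one driver, which we place at the origin.
Let $G=\lim_{t\to\infty}W(t)$, and set
\begin{equation}
  \alpha=\frac{p^2}{2s^2}-1>1,\qquad z=\alpha-\sqrt{\alpha^2-1},
\end{equation}
so that $0<z<1$ and $z+z^{-1}=2\alpha$.
We use the binomial series
\begin{equation}\label{eq:binom}
  (1-x)^{-1/2}=\sum_{m\ge0}c_mx^m,\qquad |x|<1,
\end{equation}
in which $c_0=1$ and $c_m=(1-\frac{1}{2m})c_{m-1}$.

The next lemma is a classical evaluation of the diagonal of the square lattice Green function (see \cite{katsura1971,morita1971} for forms involving special functions).
Its proof combines the usual rotation of the square lattice \cite{spitzer1976} with the factorization used to expand the Laplace coefficients of celestial mechanics \cite{brouwer1961}.

\begin{lem}[Series for Diagonal Values]\label{lem:series}
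For $\ell\ge0$,
\begin{equation}\label{eq:series}
  G_{\ell,\ell}=G_{-\ell,-\ell}=\frac{z^{\ell+1/2}}{2s}\sum_{m\ge0}c_mc_{m+\ell}z^{2m}.
\end{equation}
\end{lem}

\begin{pf*}{Proof.}
The off-diagonal part of $A$ has norm $2s$, so $\|h_0(\tau)\|_1\le e^{(p+2s)\tau}$.
As $p+2s<0$, the computation \eqref{eq:key} remains absolutely convergent at $t=\infty$ and reads
\[
  \sum_{i,j}G_{i,j}e^{\iu(ik+jq)}=\frac{1}{2|p|-2s(\cos k+\cos q)}.
\]
Put $k=\kappa/2+\eta$ and $q=\kappa/2-\eta$.
Averaging over $\eta\in[-\pi,\pi]$ removes the terms with $i\ne j$.
The mean of $1/(a-b\cos\eta)$ is $(a^2-b^2)^{-1/2}$ for $a>|b|$, so
\[
  \begin{aligned}
    \sum_{i}G_{i,i}e^{\iu i\kappa}
    &=\frac{1}{2\pi}\int_{-\pi}^{\pi}\frac{d\eta}{2|p|-4s\cos(\kappa/2)\cos\eta}\\
    &=\frac{1}{2s\sqrt{2\alpha-2\cos\kappa}}\\
    &=\frac{\sqrt{z}}{2s}(1-ze^{\iu\kappa})^{-1/2}(1-ze^{-\iu\kappa})^{-1/2}.
  \end{aligned}
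\]
Expand both factors by Eq.~\eqref{eq:binom} and compare the coefficients of $e^{\pm\iu\ell\kappa}$. \qed
\end{pf*}

\begin{cor}[Rate of Decay]\label{cor:decay}
For $\ell\ge1$,
\begin{equation}\label{eq:ratio}
  \Big(1-\frac{1}{2\ell}\Big)z\le\frac{G_{\ell,\ell}}{G_{\ell-1,\ell-1}}<z .
\end{equation}
In particular the ratio tends to $z$, and $G_{i,i}\le G_{0,0}z^{|i|}$ for every $i$.
\end{cor}

\begin{pf*}{Proof.}
Passing from $\ell-1$ to $\ell$ multiplies the $m$th term of Eq.~\eqref{eq:series}, which is positive, by $(1-\frac{1}{2(m+\ell)})z$.
This factor lies in $[(1-\frac{1}{2\ell})z,z)$. \qed
\end{pf*}

\begin{rem}
Corollary \ref{cor:decay} is the precise form of the scaling written $G_{\ell,\ell}\sim z^{\ell}$ in \cite[Corollary 9]{ks-placement}.
The series also gives the prefactor.
For fixed $m$, the quotient $c_{m+\ell}/c_\ell$ is at most one and tends to one.
Dominated convergence and Wallis's limit $c_\ell\sqrt{\pi\ell}\to1$ then show that
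\begin{equation}
  \lim_{\ell\to\infty}\frac{\sqrt{\ell}\,G_{\ell,\ell}}{z^{\ell}}
  =\frac{1}{2s}\sqrt{\frac{z}{\pi(1-z^2)}} .
\end{equation}
\end{rem}

\subsection{Control Metrics}

Fix a horizon $0<t\le\infty$ and a nonempty target set for which $\bar{W}$ is positive definite.
Let $\ell=\max_{i\in\mathcal{T}}|i|$ be the distance from the driver to the furthest target.
The diagonal of the integrand in Eq.~\eqref{eq:gram} is nonnegative, so Corollary \ref{cor:decay} gives
\begin{equation}\label{eq:diag}
  \bar{W}_{i,i}\le G_{i,i}\le G_{0,0}z^{|i|},\qquad i\in\mathcal{T}.
\end{equation}
Both bounds below follow from this inequality.

\subsubsection{Trace of the Inverse}

The trace of $\bar{W}^{-1}$ is proportional to the average energy of a unit displacement of the targets \cite{summers2016}.
A diagonal entry is a Rayleigh quotient, so it is no smaller than $\lambda_{\min}(\bar{W})$.
Taking the entry of the furthest target,
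\begin{equation}\label{eq:trace}
  \operatorname{Tr}(\bar{W}^{-1})\ge\frac{1}{\lambda_{\min}(\bar{W})}
  \ge\frac{1}{G_{\ell,\ell}}\ge\frac{z^{-\ell}}{G_{0,0}} .
\end{equation}
With one target and $t=\infty$ the trace equals $1/G_{\ell,\ell}$, so the rate $z^{-1}$ cannot be improved.

\subsubsection{Volume of the Controllability Ellipsoid}

The displacements reachable with a fixed energy form an ellipsoid whose volume is proportional to $(\det\bar{W})^{1/2}$.
By Hadamard's inequality \cite{horn2013}, the determinant of a positive definite matrix is at most the product of its diagonal entries.
For any normalization $0<c\le1/G_{0,0}$, Eq.~\eqref{eq:diag} therefore gives
\begin{equation}\label{eq:logdet}
  \begin{aligned}
    -\log\det(c\bar{W})&\ge-\sum_{i\in\mathcal{T}}\log(cG_{i,i})\\
    &\ge\log(1/z)\sum_{i\in\mathcal{T}}|i| .
  \end{aligned}
\end{equation}
Every summand is nonnegative.
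Keeping only that of the furthest target, with $c=1/(|\mathcal{T}|G_{0,0})$, recovers the bound $-\log(cG_{\ell,\ell})$ of \cite{ks-placement}.

\section{Discussion and Conclusion}

The Gramian formula for a general lattice is Eq.~\eqref{eq:key} read coefficient by coefficient.
The original verification is not long, but it needs the formula in advance, and it needs a uniqueness statement to identify the verified solution with the Gramian.
The proof above needs neither, and it never differentiates an integral.

The saving is larger for the nearest neighbor lattice.
One average of Eq.~\eqref{eq:key} and the binomial series replace the recursion, its elliptic initial values and the formal limit.
The interlacing and Gerschgorin theorems used in \cite{ks-placement} are not needed either, and Eq.~\eqref{eq:logdet} counts the distance of every target.
As in that paper, the results on control metrics are lower bounds for a single driver on a one-dimensional lattice.
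We make no claim about optimal placement in other graphs.

\end{document}
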